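# LIMITS OF COMPONENT IDENTIFICATION FOR MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** If the slopes of a function are bounded on the whole space by one known M-matrix, then one system of equations identifies a component of the solution of the complementarity problem, and $n$ reduced systems solve it. We study what is left when the M-matrix may depend on the point. We prove that the locally uniform limits of such functions are exactly the continuous $P_0$-functions, even if every Jacobian must be triangular up to a permutation. We then construct smooth problems with Jacobians of this kind. A randomized method that sees them only through exact solutions of reduced systems, and local information at these solutions, needs $\Omega(n)$ systems to identify one component and $\Omega(n^2/\log n)$ systems to solve them with bounded error.

**Key words:** *complementarity problem, component identification, H-matrix, $P_0$-function, lower bound*

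**Mathematics Subject Classification:** *90C33, 65K10, 68Q17*

---

## 1 Introduction

Given $F:R^n\to R^n$ and bounds $l<u$, possibly infinite, the mixed complementarity problem asks for $x^*\in[l,u]$ with $(y-x^*)^TF(x^*)\ge0$ for every $y\in[l,u]$. Our lower bounds already hold for $l=0$ and $u=\infty$, that is, for

$$x^*\ge0,\qquad F(x^*)\ge0,\qquad (x^*)^TF(x^*)=0. \tag{1.1}$$

Niu and Wang [7], extending [12, 13], treat such problems by dimension reduction. They solve $F(x)=0$, deduce that a certain component of $x^*$ lies at a bound, fix it, and repeat. At most $n$ reduced problems occur. The deduction rests on slope bounds which form an M-matrix. For smooth functions and bounds valid on the whole space, the essential hypothesis is the following, where $\langle A\rangle$ is the comparison matrix of $A$.

**Assumption 1.1.** $F$ is $C^1$, and there is an M-matrix $\tilde M$ such that, for all $x$, $F'(x)$ has positive diagonal and $\langle F'(x)\rangle\ge\tilde M$.

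Procedure 4.1 of [7] computes new slope bounds around each iterate. It is therefore natural to ask whether some version of the method works when the M-matrix exists only locally.

**Assumption 1.2.** $F$ is $C^1$ and, for all $x$, $F'(x)$ has positive diagonal and $\langle F'(x)\rangle$ is an M-matrix.

By continuity, every point then has an interval neighborhood on which the slope conditions of [7] hold with an M-matrix. We show that the method has no extension to this setting, in three senses.

- The functions satisfying Assumption 1.2 are dense in the continuous $P_0$-functions (Theorem 3.1).
- For nondegenerate problems, the assumption does not lower the worst-case number of reduced systems below that for all continuous $F$ such that $F-\mu I$ is a $P_0$-function for some $\mu>0$ (Theorem 3.3).
- The counts $1$ and $n$, valid under Assumption 1.1, become $\Omega(n)$ and $\Omega(n^2/\log n)$, also for randomized methods (Theorem 4.5).

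The last two statements refer to the query model of Section 2.

The closest earlier work concerns unique sink orientations of cubes [11], which abstract the sign patterns of reduced systems [10]. Schurr and Szabó [9] proved that deterministic algorithms need $\Omega(n^2/\log n)$ vertex evaluations on such orientations. Abstract bounds do not automatically hold for complementarity problems. Very few orientations come from linear problems [3], and those that do can be easier [14]. Section 4 borrows from [9] the plan of hiding a new instance in a face of logarithmic codimension of a product construction. What we add is the realization by smooth functions under Assumption 1.2, the treatment of real-valued queries, and the bound for randomized methods. Iteration counts of a particular active set method are studied in [8]. We are not aware of a published lower bound for the class in Assumption 1.2, or of a description of its closure.

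Section 2 fixes the notation and the query model. Section 3 proves the approximation theorem and its consequence for complexity. Section 4 gives the hard problems, and Section 5 discusses the scope of the results.

## 2 Preliminaries and Notations

We use the maximum norm, and a cube is a ball in this norm. We write $e$ for the vector of ones, $e_j$ for the unit vectors, $I$ for the identity, and $z^+=\max\{z,0\}$. Scalar functions act on vectors componentwise.

The matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. If $A$ has positive diagonal and $\langle A\rangle$ is an M-matrix, then all principal minors of $A$ are positive [1].

$F$ is a *$P_0$-function* if for all $x\ne y$ there is an $i$ with $x_i\ne y_i$ and

$$(x_i-y_i)(F_i(x)-F_i(y))\ge0.$$

It is a *P-function* if the inequality can be taken strict. We use the theorem of Gale and Nikaidô [4] in the form given in [6]: *a differentiable map on $R^n$ whose Jacobian has positive principal minors everywhere is a P-function.*

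We call $F$ *locally triangular* if it is $C^\infty$ and each $F'(x)$ has positive diagonal and becomes triangular under a simultaneous permutation of rows and columns. The permutation may depend on $x$. Such functions satisfy Assumption 1.2.

**Example 2.1.** Let $\varphi$ be smooth, with $\varphi=0$ on $(-\infty,0]$ and $\varphi(1)=2$. Then

$$F(x)=(x_1-\varphi(x_3)x_2,\ \ x_2-\varphi(-x_3)x_1,\ \ x_3)^T$$

is locally triangular. It violates Assumption 1.1, since $\tilde M$ would need $\tilde m_{11},\tilde m_{22}\le1$ and $\tilde m_{12},\tilde m_{21}\le-2$.

Let $\mathcal P_n$ be the set of continuous $F:R^n\to R^n$ such that $F-\mu I$ is a $P_0$-function for some $\mu\in(0,1]$. The next lemma is standard; compare [2].

**Lemma 2.2.** *Every $F\in\mathcal P_n$ is a homeomorphism of $R^n$.*

*Proof.* $F$ is a P-function, so it is injective. Suppose that $x^r$ is an unbounded sequence with $F(x^r)$ bounded. After passing to a subsequence, the components in some nonempty set $K$ tend to $\pm\infty$ and the others are bounded. Let $y^r$ be $x^r$ with the components in $K$ replaced by zero. For large $r$ some $i\in K$ satisfies

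$$x_i^r\,(F_i(x^r)-F_i(y^r))\ge\mu\,(x_i^r)^2.$$

This is impossible, because $F(x^r)$ and $F(y^r)$ are bounded. Thus $F$ is proper and its range is closed. By invariance of domain $F$ is also an open map. □

For $J\subseteq\{1,\dots,n\}$, let $\Phi_J(x)$ have the components $F_i(x)$ for $i\in J$ and $x_i$ for $i\notin J$. If $F\in\mathcal P_n$, then $\Phi_J$ and $\min\{x,F(x)\}$ belong to $\mathcal P_n$, with the same $\mu$ and the same index $i$ for each pair of points. Hence (1.1) and all the systems $\Phi_J(x)=b$ have unique solutions.

A *query* is a pair $(J,b)$. Its *answer* consists of the solution $x$ of $\Phi_J(x)=b$ and the germ of $F$ at $x$. The germ includes the value and all existing derivatives, so $J=\emptyset$ gives an evaluation at an arbitrary point. A query is *basic* if $b=0$. The basic queries are the reduced systems of [7], and their solutions are denoted by $x^J$.

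A *method* poses queries adaptively and may use random choices and unlimited computation. It *solves* (1.1) if it outputs $J^*=\{i:x_i^*>0\}$. We call $F$ *nondegenerate* if no vector $x^J+F(x^J)$ has a zero component. In that case $J^*$ is the only $J$ for which this vector is positive.

For comparison, we prove the identification property of [7] in this model.

**Proposition 2.3.** *Let Assumption 1.1 hold, let $d=\tilde M^{-1}e$, and let $F(\hat x)=0$. Either $\hat x\ge0$ and $\hat x=x^*$, or $x_k^*=0$ for every $k$ that maximizes $-\hat x_k/d_k$. Hence, if $\tilde M$ is known, $n$ basic queries solve (1.1).*

*Proof.* For small $\mu>0$ the function $F-\mu I$ satisfies Assumption 1.2, so $F\in\mathcal P_n$. Suppose that $\hat x\ne x^*$, and let $\omega=\max_j|x_j^*-\hat x_j|/d_j$ be attained at $i$. The mean value theorem gives

$$\operatorname{sgn}(x_i^*-\hat x_i)\,F_i(x^*)\ge\omega(\tilde Md)_i>0.$$

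So $x_i^*=0$ and $-\hat x_i/d_i=\omega$. It follows that $\omega\ge(x_k^*-\hat x_k)/d_k\ge x_k^*/d_k+\omega$, whence $x_k^*=0$. With $x_k$ fixed at zero, Assumption 1.1 holds for the remaining problem with a principal submatrix of $\tilde M$. □

## 3 Approximation of $P_0$-Functions

Assumption 1.1 imposes a strong inequality between distant points. The next theorem shows that the only closed condition which Assumption 1.2 imposes on function values is the $P_0$-property.

**Theorem 3.1.** *For a continuous $F:R^n\to R^n$ the following are equivalent.*

*(a) $F$ is a $P_0$-function.*

*(b) $F$ is a locally uniform limit of functions satisfying Assumption 1.2.*

*(c) For every closed cube $Q$ and every $\eta>0$ there is a locally triangular $G\in\mathcal P_n$ with $\|G-F\|\le\eta$ on $Q$, and with this additional property: for all $x$ and $i$, either row $i$ or column $i$ of $G'(x)$ vanishes off the diagonal.*

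*Proof.* Clearly (c) implies (b). Under (b) the approximating functions are P-functions. For fixed $x\ne y$, one index serves for infinitely many of them, and passing to the limit gives (a). We now assume (a) and prove (c).

Choose a nondecreasing $C^\infty$ function $\varsigma$ with $\varsigma(t+1)=\varsigma(t)+1$ and $\varsigma=0$ on $[-\frac13,\frac13]$. For $0<\epsilon\le1$ define two staircases

$$\beta(t)=\epsilon\,\varsigma(t/\epsilon),\qquad\gamma(t)=\epsilon\,\varsigma(t/\epsilon-\tfrac12).$$

Then $|\beta(t)-t|\le\epsilon$ and $|\gamma(t)-t|\le2\epsilon$. Moreover, every real number has a neighborhood on which $\beta$ or $\gamma$ is constant.

Put $F_\epsilon=F+\epsilon I$ and consider the equation

$$H(x,s):=\beta(s)-F_\epsilon(x-\epsilon s)=0. \tag{3.1}$$

For fixed $x$, the map $s\mapsto H(x,s)-\epsilon^2s=\beta(s)-F(x-\epsilon s)-\epsilon x$ is a $P_0$-function. By Lemma 2.2, (3.1) has a unique solution $s(x)$, and $(x,s)\mapsto(x,H(x,s))$ is a continuous bijection of $R^{2n}$. By invariance of domain, $s(x)$ is continuous. Define

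$$G^0(x)=\epsilon x+\gamma(s(x)). \tag{3.2}$$

We first show that $G^0$ is close to $F$. Let $Q_1$ and $Q_2$ be the closed neighborhoods of $Q$ of radius 1 and 2, and let

$$L=1+\max_{Q_2}\|F\|+\max_{x\in Q_2}\|x\|.$$

If $\epsilon\le1/L$ and $x\in Q_1$, then $s\mapsto s-H(x,s)$ maps the cube $\|s\|\le L$ into itself. Brouwer's theorem gives $\|s(x)\|\le L$. By (3.1),

$$\|G^0(x)-F(x)\|\le\epsilon\|x\|+3\epsilon+\|F_\epsilon(x-\epsilon s(x))-F(x)\|.$$

For small $\epsilon$ this is at most $\eta/2$ throughout $Q_1$.

Next we determine the local structure of $G^0$. Fix $x^0$, and let $K$ be the set of $i$ such that $\gamma$ is constant near $s_i(x^0)$. We claim that on a small open cube $U$ around $x^0$:

1. for $i\in K$, the function $G_i^0(x)-\epsilon x_i$ is constant;
2. for $j\notin K$, the function $G_j^0(x)-\epsilon x_j$ is nondecreasing in $x_j$, and all other components of $G^0$ are independent of $x_j$.

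Property 1 follows from the continuity of $s$. For $j\notin K$, the function $\beta$ is constant near $s_j(x^0)$. If $U$ is small and $x,\,x+te_j\in U$, then replacing $(x,s(x))$ by $(x+te_j,\ s(x)+(t/\epsilon)e_j)$ changes neither term of (3.1). By uniqueness,

$$s(x+te_j)=s(x)+(t/\epsilon)e_j,$$

which gives property 2.

Cover $Q_1$ by finitely many such cubes $U$. Choose $\rho\in(0,1)$ so small that the cube of radius $2\rho$ around any point of $Q_1$ lies in one of them. Let $G^1$ be the convolution of $G^0$ with a smooth probability density supported in $\|x\|\le\rho$. Properties 1 and 2 survive this averaging. Hence, at each point of $Q_1$, the Jacobian of $G^1$ has diagonal entries at least $\epsilon$ and has the zero pattern required in (c). For small $\rho$ we also have $\|G^1-F\|\le\eta$ on $Q$.

Finally choose a smooth map $\pi(x)=(\pi_i(x_i))$ into $Q_1$, equal to the identity on $Q$, with $0\le\pi_i'\le1$. Put

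$$G(x)=G^1(\pi(x))+x-\pi(x).$$

Its Jacobian $(G^1)'\pi'+I-\pi'$ has the required zero pattern on all of $R^n$, and its diagonal entries are at least $\epsilon$. It becomes triangular when the indices whose rows vanish off the diagonal are listed first. Thus $G$ and $G-\frac\epsilon2I$ are locally triangular, and $G\in\mathcal P_n$. □

**Remark 3.2.** (1) Meeting a pointwise constraint on the derivative by rapid oscillation is the idea behind convex integration [5]. No result of that theory is used here.

(2) As a by-product, every continuous $P_0$-function is a locally uniform limit of smooth P-functions.

(3) The construction is local: for $x\in Q$, the value $G(x)$ depends only on the restriction of $F$ to the cube of radius $\rho+\epsilon L$ around $x$. The same $L,\epsilon,\rho,\pi$ can be used for finitely many functions at once, with $\rho+\epsilon L$ as small as desired.

The locality lets us compare the two classes of problems exactly.

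**Theorem 3.3.** *Suppose that some method, using at most $q$ basic queries, solves (1.1) with probability at least $\theta$ for every nondegenerate locally triangular $F\in\mathcal P_n$. Then some method does the same for every nondegenerate $F\in\mathcal P_n$. If the first method is deterministic, the second can be taken deterministic.*

*Proof.* First let $\mathcal F$ be a finite set of nondegenerate members of $\mathcal P_n$. Choose $r>0$ such that any two members with the same answer to a basic query $J$ agree on the cube of radius $3r$ around $x^J$. Let $Q$ contain the cubes of radius $3r$ around all the points $x^J(F)$, $F\in\mathcal F$. Construct approximations $G_F$ as in Theorem 3.1, with common parameters and $\rho+\epsilon L<r$.

Let $\psi$ be the inverse of $\Phi_J$ for $F$. For small $\eta$ it maps the cube $\|b\|\le\eta$ into $Q$. Then $b\mapsto b-\Phi_J^{G_F}(\psi(b))$ maps this cube into itself and has a fixed point. So $x^J(G_F)=\psi(b)$ for some $\|b\|\le\eta$, and

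$$x^J(G_F)\to x^J(F)\qquad\text{as }\eta\to0.$$

Fix $\eta$ so small that, for all $J$ and all $F\in\mathcal F$, these two points are at distance less than $r$, and the vectors $x^J+F(x^J)$ and $x^J+G_F(x^J)$ of the two problems have the same signs. Then $G_F$ is nondegenerate and has the same $J^*$ as $F$.

If $F$ and $\bar F$ in $\mathcal F$ have the same answer to $J$, then $G_F=G_{\bar F}$ on the cube of radius $2r$ around $x^J(F)$, by Remark 3.2(3). So $G_F$ and $G_{\bar F}$ also have the same answer to $J$. One query to $F$ therefore simulates one query to $G_F$, and the given method yields a method for $\mathcal F$.

Now regard a method as a rule that assigns to each history a probability vector on the finite set of possible actions, with an output forced after $q$ queries. These rules form a compact space by Tychonoff's theorem. For a fixed $F$, the success probability is a polynomial in finitely many coordinates of the rule. Hence the rules that succeed on $F$ with probability at least $\theta$ form a closed set. We have shown that finitely many of these sets always intersect, so all of them do. For deterministic methods, use only probability vectors with entries $0$ and $1$. □

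**Remark 3.4.** The proof shows in particular that every nondegenerate linear problem with a P-matrix has the same table of signs as some locally triangular problem. Worst-case examples for pivoting rules that use only these signs therefore carry over.

## 4 Lower Bound for the Number of Reduced Systems

Let $p=\lceil\ln n\rceil$, assume $n\ge100p$, and put $m=\lfloor n/(50p)\rfloor\ge n/(100p)$. Divide $\{1,\dots,n\}$ into $m$ consecutive *blocks*, each with at least $50p$ elements.

Each block will carry a secret sign vector, and one query will be able to make progress on only one secret. One block is special. Finding its secret discloses an independent problem on the other blocks, so the work spent on those blocks is lost.

Fix $0<\delta\le1/100$ and a smooth $\chi:R\to[0,1]$ with $\chi(t)=1$ for $|t|\le1$ and $\chi(t)=0$ for $|t|\ge2$. Write $\chi_a(t)=\chi(t/(a\delta))$, and put

$$\omega_0(t)=\chi_1(t),\qquad\omega_1(t)=\chi_1(t-1),\qquad\omega_*(t)=1-\chi_3(t)-\chi_3(t-1).$$

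These three functions have disjoint closed supports. A *pattern* $\tau$ assigns one of the symbols $0,1,*$ to each index in some set, and $\omega_\tau(x)=\prod_j\omega_{\tau_j}(x_j)$. The pattern of a real vector is obtained by replacing all entries other than $0$ and $1$ by $*$. Empty products equal 1.

**Procedure 4.1.** (Random Map on a Set $\mathcal B$ of Blocks)

**Step 0.** (Random Data) Choose a sign vector $z$ on the union of the blocks in $\mathcal B$. For each $B\in\mathcal B$ and each pattern $\tau$ on the earlier blocks of $\mathcal B$, choose $w^{B,\tau}\in\{\pm1\}^B$. Choose a special block $S\in\mathcal B$. All choices are uniform and independent.

**Step 1.** (Chain Map) Let $A(B,\tau)=\{j\in B:w_j^{B,\tau}=z_j\}$. For $i\in B$ set

$$c_i(x)=z_i+\sum_\tau\omega_\tau(x)\,(w_i^{B,\tau}-z_i)\Bigl(1-\prod_{\substack{j\in B\\ j<i\text{ or }j\in A(B,\tau)}}\chi_7(x_j-z_j^+)\Bigr). \tag{4.1}$$

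**Step 2.** (Recursion) If $\mathcal B=\{S\}$, return $g=c$. Otherwise apply the procedure to $\mathcal B\setminus\{S\}$ with new random data. This gives a map $\tilde g$ of the variables outside $S$.

**Step 3.** (Gluing) Let $\lambda_a(x)=\prod_{j\in S}\chi_a(x_j-z_j^+)$. Return the map $g$ with

$$g_i=c_i\quad(i\in S),\qquad g_i=(1-\lambda_3)\,c_i+\lambda_1\tilde g_i\quad(i\notin S).$$

We apply the procedure to all $m$ blocks and put $F(x)=x-g(x)$.

**Lemma 4.2.** *The functions $I-c$ and $F$ are locally triangular with unit diagonal, and they belong to $\mathcal P_n$. The solution of (1.1) is $x^*=\sigma^+$, where $\sigma$ equals $z$ on $S$ and equals the corresponding sign vector $\tilde\sigma$ of $\tilde g$ elsewhere.*

*Proof.* We show that near each point the indices can be ordered so that each component of $c$ depends only on earlier variables, and likewise for $g$.

Near a given point, at most one $\tau$ contributes to (4.1) for each block. Keep the order of the blocks. Inside $B$, list $A(B,\tau)$ first and then the remaining indices in increasing order. Since $c_i=z_i$ locally for $i\in A(B,\tau)$, this order works for $c$.

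For $g$ we use induction. Let $D=\|x_S-z_S^+\|$. If $D>6\delta$, then $g=c$ near $x$. If $D\le6\delta$, then $g_S=z_S$ near $x$ by (4.1), and we list $S$ first. For the other indices, use the order for $\tilde g$ if $D<3\delta$, where $\lambda_3=1$ near $x$. Otherwise use the order for $c$, since then $\lambda_1=0$ near $x$.

Both functions remain locally triangular after $\frac12I$ is subtracted, so they lie in $\mathcal P_n$. Finally, $g(\sigma^+)=\sigma$ by induction. Hence $F(\sigma^+)=\sigma^+-\sigma$, which is nonnegative and complementary to $\sigma^+$. □

For a query $(J,b)$, put $X_i(v)=b_i+v$ if $i\in J$, and $X_i(v)=b_i$ otherwise. The queried system is then $x_i=X_i(g_i(x))$ for all $i$.

Since $X_i(1)-X_i(-1)\ne1$, at most one sign $v$ satisfies $X_i(v)=v^+$. Let $t_i$ be this sign, or $0$ if there is none. The query *hits* a block $B$ if $t_B=z_B$.

The query is *clean* if each number $X_i(\pm1)$ either lies in $\{0,1\}$ or has distance greater than $14\delta$ from this set. Basic queries are clean.

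**Lemma 4.3.** *For a clean query to $I-c$, the solution is $x=X(v)$ for a sign vector $v$, and $c=v$ near $x$. The vector $v$ is obtained block by block. Let $\tau$ be the pattern of $x$ on the blocks before $B$, and let $w=w^{B,\tau}$ and $A=A(B,\tau)$. Number the indices of $B$ as $1,\dots,k$.*

*(i) If $t_j\ne z_j$ for some $j\in A$, then $v_B=w$.*

*(ii) Otherwise let $r$ be the first index with $t_r\ne z_r$, or $r=k+1$ if there is none. Then $v_i=z_i$ for $i\le r$, and $v_i=w_i$ for $i>r$.*

*If the query does not hit $S$, then $F$ gives the same answer as $I-c$. If it hits $S$, then $x_S=z_S^+$ and $g_S=z_S$ near $x$, and the rest of the answer is that of $I-\tilde g$.*

*Proof.* Near $X(v)$, every cutoff function is constant, with the value $0$ or $1$ determined by the pattern. In case (i) some $j\in A$ has $x_j=X_j(z_j)\ne z_j^+$. So the products in (4.1) vanish and $c_B=w$. In case (ii) we have $x_j=z_j^+$ for $j\in A$ and for $j<r$, while $x_r\ne z_r^+$ if $r\le k$. So the product is $1$ for $i\le r$ and $0$ for $i>r$. In both cases $c_B=v_B$, and $X(v)$ is the unique solution.

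If $S$ is not hit, both cases give $x_S\ne z_S^+$, so $g=c$ near $x$. If $S$ is hit, then $X_S(z_S)=z_S^+$. Near the points with $x_S=z_S^+$ we have $g_S=z_S$ and $g_i=\tilde g_i$ for $i\notin S$. Uniqueness of the solution finishes the proof. □

By induction, every clean query to $F$ is answered by a sign vector $v$ that does not depend on $\delta$. For a basic query we have $x_i+F_i(x)=\pm v_i$, so $F$ is nondegenerate.

Consider a deterministic method with at most $q$ queries whose answers are sign vectors. It can pose only finitely many different queries, and they are all clean once $\delta$ is small. We assume such a choice of $\delta$ until the end of the proof of Theorem 4.5.

**Lemma 4.4.** *Let a deterministic method pose at most $q$ queries to $I-c$, where $c$ is the random chain map on any set of blocks. Then the expected number of blocks that it hits is at most $2q/p$.*

*Proof.* Take independent uniform vectors $\xi^{a,B}\in\{\pm1\}^B$ for $a=1,\dots,q$. If query $a$ is the first to use $w^{B,\tau}$, we set $w^{B,\tau}=\xi^{a,B}$. This does not change the distribution of the run.

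In a given query, let $\tau$ be the pattern on the blocks before $B$. We call $B$

- *new*, if the pair $(B,\tau)$ has not occurred in an earlier query;
- *repeated*, if an earlier query with the same $(B,\tau)$ had a solution $x'$ and signs $v'$ such that, for the present $X$, the vectors $X_B(v_B')$ and $x_B'$ have the same pattern;
- *tested*, in all other cases.

At the points considered, $c_B$ depends only on the pattern up to and including $B$. So for a repeated block, $X_B(v'_B)$ solves the equations of that block. These equations are triangular, and hence $v_B=v_B'$.

If $B$ is tested, all later blocks are new. Indeed, otherwise the pattern up to and including $B$ would equal that of an earlier query. Then $v_B=v'_B$, and $B$ would be repeated. Thus each query tests at most one block, and at most $q/p$ blocks are tested more than $p$ times.

Fix a block $B$ of size $k$. Call query $a$ *lucky* if $B$ has been tested at most $p$ times before it, and

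$$t_j^a=z_j\qquad\text{for every }j\in B\text{ with }\xi_j^{a,B}=z_j. \tag{4.2}$$

A query that hits $B$ satisfies (4.2). It therefore remains to bound the probability of a lucky query.

Let $a$ be the first lucky query. We encode the earlier tests of $B$. For each test, record whether case (ii) of Lemma 4.3 occurred. Record also the largest value $\bar r$ of $r$ in all tests of case (ii) so far, with $\bar r=0$ initially. After padding to length $p$, the number of possible codes is at most

$$N=2^p\binom{k+1+p}{p}.$$

We claim that the run up to the posing of query $a$ is determined by the code, the secrets of the other blocks, and the vectors $\xi^{a',B'}$ with $a'<a$. The answers on the other blocks follow from Lemma 4.3. On $B$ there are three cases.

- If $B$ is new in query $a'<a$, the answer is $\xi^{a',B}$, because $a'$ is not lucky.
- If $B$ is repeated, the answer is known from the history.
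- If $B$ is tested, then $w$ is one of the earlier vectors $\xi$, and it is the answer in case (i). For case (ii), we maintain the knowledge of $z_j$ for $j\le\bar r$. If $\bar r$ increases, its new value is $r$. Then $z_j=t_j$ for $j<r$, and $z_r=-w_r$ if $r\le k$, because $r\notin A$. If $\bar r$ does not increase, $r$ is found by comparing $t$ with the known part of $z$. Either way $v_B$ is determined.

This proves the claim.

For a fixed code and a fixed $a$, the reconstructed vector $t^a$ is thus independent of $(z_B,\xi^{a,B})$; we set it to zero if the reconstruction fails. Given $t^a$, each $j\in B$ violates (4.2) independently with probability at least $1/4$. Hence a lucky query occurs with probability at most $qN(3/4)^k$.

The binomial theorem gives $\binom{k+1+p}{p}8^{-p}\le(9/8)^{k+1+p}$. Since $k\ge50p$ and $18\,(27/32)^{50}<\exp(-5)$, we obtain

$$N(3/4)^k\le\tfrac98\,18^p\,(27/32)^k\le2n^{-5}.$$

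Summing over at most $n$ blocks, the expected number of blocks hit is at most $q/p+2qn^{-4}\le2q/p$. □

**Theorem 4.5.** *Let $n$ be sufficiently large, and consider a randomized method that poses at most $q$ queries. In each of the following cases there is a nondegenerate locally triangular $F\in\mathcal P_n$, with $\partial F_i/\partial x_i\equiv1$, for which the stated bound holds.*

*(a) If the method selects an index $i$ and declares whether $x_i^*=0$, then it is correct with probability at most*

$$\frac12+\frac{200q+100\lceil\ln n\rceil}{n}.$$

*(b) If $q\le10^{-6}n^2/\ln n$, then the method solves (1.1) with probability at most $1/3$.*

*Proof.* We first fix the random choices of the method and average over Procedure 4.1.

Up to the posing of the first query that hits $S$, the run on $F$ coincides with the run on $I-c$. The latter run is independent of $S$. By Lemma 4.4, for a problem with $m'$ blocks,

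$$\Pr(S\text{ is hit within }q'\text{ queries})\le\frac{2q'}{pm'}. \tag{4.3}$$

(a) Consider the declaration made in the run on $I-c$. Its index lies in $S$ with probability $1/m$. If the index lies outside $S$, the declaration concerns a component of $\tilde\sigma$, which is a uniform sign given $c$ and $S$. So the probability of a correct declaration on $F$ is at most

$$\frac{2q}{pm}+\frac1m+\frac12\Bigl(1-\frac1m\Bigr)\le\frac12+\frac{200q+50p}{n}. \tag{4.4}$$

(b) Number the levels of the recursion $1,\dots,m$. A query *passes* level $\ell$ if it hits the special blocks of levels $1,\dots,\ell$, each with respect to the secret of its own level.

Append to the run the basic query for the output set $J$. It has $t_i=1$ on $J$ and $t_i=-1$ elsewhere, so it passes all levels if the output is correct. Let $T_\ell$ be the number of the first query that passes level $\ell$, or $\infty$ if there is none, and let $T_0=1$.

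Put $h=\lfloor m/2\rfloor$ and $q_0=\lfloor pm/32\rfloor$. Call a level $\ell\le h$ *short* if $T_{\ell-1}<\infty$ and $T_\ell<T_{\ell-1}+q_0$.

Condition on the data of the levels before $\ell$. By Lemma 4.3, these data answer every query that does not pass level $\ell-1$. The other queries form a deterministic method for the independent problem of level $\ell$, which has at least $m/2$ blocks. If the level is short, this method hits its special block within $q_0$ queries. By (4.3), this has probability at most $4q_0/(pm)\le1/8$.

By Markov's inequality, the probability that at least $h/2$ levels are short is at most $1/4$. If fewer are short, then $T_h\ge1+hq_0/2$. For large $n$,

$$\frac{hq_0}{2}=(1+o(1))\,\frac{n^2}{320000\ln n}>q.$$

A correct output requires $T_h\le q+1$, so it has probability at most $1/4$.

Finally we restore the random choices of the method. For each of their values, all possible queries are clean once $\delta$ is small enough. Hence the probability of an unclean query tends to zero with $\delta$. Choose $\delta$ so that it is less than $\min\{50p/n,\,1/12\}$. Adding this to (4.4), or to $1/4$, shows that the stated bounds hold on average over Procedure 4.1. Each of them therefore holds for at least one $F$. □

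**Remark 4.6.** For methods that use only basic queries, $\delta=1/100$ suffices. Since $|c_i|,|g_i|\le1$ and $(1-\lambda_3)+\lambda_1\le1$, induction then bounds all entries of $F'$ by an absolute constant. The slope bounds of [7, Assumption 1.1] thus hold on all of $R^n$ with constants independent of $n$, and only their M-matrix property is local. Moreover $x^*+F(x^*)=e$, so the difficulty does not come from near-degeneracy.

## 5 Concluding Remarks

Theorem 3.3 of [7] requires the whole enclosure to lie in one interval vector that carries one M-matrix. Our results show that this requirement is essential. With a known global M-matrix, one reduced system identifies a component. With local M-matrices, $o(n)$ systems give only a vanishing advantage over a coin toss in the worst case, and no choice of systems or of identification rule restores a linear total count.

The lower bounds concern the queries of Section 2. They do not cover methods that inspect a formula for $F$ or obtain range enclosures over large interval vectors. We also do not claim that $n^2/\log n$ is the true order. By Theorem 3.3, determining that order for basic queries and nondegenerate problems is the same question as determining it for the whole class $\mathcal P_n$.
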